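\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\title{\textbf{Chirp-like model in arbitrary stationary noise: estimation of random frequency rates at the Gaussian threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the chirp-like model of Grover, Kundu and Mitra when the noise is only known to be strictly stationary. The number of chirp components is fixed and the sum of the amplitudes is bounded. The frequency rates and the phases of the sinusoids are uniformly distributed, independently of each other and of the noise. Let $\sigma^2$ bound the average power of the noise over the $n$ observations. We construct a randomised sequential procedure which finds the number of chirp components, and estimates their parameters at the least squares rates, when each chirp amplitude exceeds $\sigma\sqrt{8\log n/n}$ by any prescribed factor greater than one. The guarantee is uniform over the law of the noise and needs no mixing or spectral condition. Below this level detection is impossible in white Gaussian noise, which is therefore least favourable among stationary noises for the threshold. By contrast, in a bounded ergodic white noise the least squares estimator can miss a component of any amplitude $o(n^{-1/4})$. We also give a test which attains the threshold and is valid in finite samples for every stationary noise.
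\end{abstract}

\section{Introduction}

Nearly periodic data are commonly described by a sum of sinusoids observed in noise. When the frequencies drift, each sinusoid is replaced by a chirp $\rho\cos(\theta+\alpha t+\beta t^2)$, where $\beta$ is the frequency rate. For estimation in this \emph{chirp model}, see Abatzoglou \cite{Ab}, Kundu and Nandi \cite{KN} and Lahiri \emph{et al.} \cite{LKM}. Grover, Kundu and Mitra \cite{GKM} proposed the \emph{chirp-like model} as an alternative. It can be written as
\begin{equation}\label{model}
y(t)=S(t)+\sum_{k=1}^q\mu_k(t)+X(t),\qquad t=1,\dots,n,
\end{equation}
where $X$ is the noise and
\[
S(t)=\sum_{j=1}^p a_j\cos(\alpha_jt+\theta_j),\qquad
\mu_k(t)=\re\big(c_ke^{i\beta_kt^2}\big),\qquad \rho_k=|c_k|.
\]
The $\mu_k$ are called elementary chirps. Least squares estimators (LSEs) and sequential estimators are studied in \cite{GKM} and, for complex elementary chirps, by Mittal \emph{et al.} \cite{MGKM}. The rates given there are $n^{-1/2}$ for $c_k$ and $n^{-5/2}$ for $\beta_k$. In both papers the amplitudes are fixed, and the noise is independent or is a linear process with summable coefficients. In the data analysis of \cite{GKM}, however, the property for which the residuals are examined is stationarity. We ask what can be recovered if stationarity is all that is known.

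For sinusoids and general chirps the answer is negative. If $\theta$ and $\alpha$ are independent and uniform on $(0,2\pi)$, then $\rho\cos(\theta+\alpha t+\beta t^2)$ is itself strictly stationary, whatever $\beta$ is. A test which is valid for every stationary noise has power at most equal to its level against this signal. An elementary chirp is different, because it singles out the time origin $t=0$.

We show that this difference is enough, and that it allows the same threshold as in white Gaussian noise. Suppose that $q$ is fixed, that the sum of all the amplitudes is bounded, and that the $\beta_k$ and $\theta_j$ are uniformly distributed, independently of each other and of $X$. Put
\[
\lambda=\sqrt{8\log n/n}.
\]
Our main result, Theorem \ref{thm:main}, gives a procedure which recovers $q$ and the chirp components at the above rates in any strictly stationary noise of average power at most $\sigma^2$, once every $\rho_k$ exceeds $\sigma\lambda$ by a prescribed factor greater than one. It needs no knowledge of $\sigma$ or of the law of $X$. The sinusoids are treated as a nuisance and do not raise the threshold. The constant $8$ cannot be lowered (Theorem \ref{thm:lower}), whereas the LSE can need an amplitude of order $n^{-1/4}$ (Theorem \ref{thm:lse}).

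The method has two steps. First, we cut a window from the data at a random position. By stationarity, the noise in the window is independent of the position of the time origin. Second, we clean the window by a convex program which treats all possible origins alike. After cleaning, only a vanishing fraction of the origins can carry a peak above the Gaussian level. The main point is that a true component survives the cleaning with its full height. This follows from an inequality for the trace of the Hessian of the penalty.

Several ideas have antecedents. Ranking a statistic among time shifts is the principle of the independence test of Harris \cite{Ha}. Stein and Wainger \cite{SW} and, on the integers, Krause \cite{Kr} bounded maximal operators by using the absence of a linear term in the phase. Their bounds concern the uncleaned transform, which by Theorem \ref{thm:lse} cannot reach the threshold. Gaussian noise is known to be least favourable for randomly generated or suitably designed codes; see Lapidoth \cite{La} and Csisz\'ar and Narayan \cite{CN}. Here the signals are prescribed by the model. Our cleaned vector resembles the residual in atomic norm denoising \cite{BTR}, with a different penalty. Its linearisation is in the spirit of the perturbation arguments of El Karoui \emph{et al.} \cite{EK}. The one deep external result that we use is an inequality of Bourgain \cite{Bo}, stated in \eqref{bourgain}.

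Section \ref{sec:one} treats one chirp component and introduces the cleaning map and the test. Section \ref{sec:multi} gives the estimators for several components, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\section{One Component Chirp-like Model}\label{sec:one}

In this section $q\le1$, and we write $c,\rho,\beta$ for $c_1,\rho_1,\beta_1$. We state the assumptions for general $q$.

\begin{assumption}\label{a1}
$\{X(t)\}$ is a strictly stationary real process. Its law is unknown and may depend on $n$.
\end{assumption}

\begin{assumption}\label{a2}
The quantities $p$, $a_j$, $\alpha_j$ and $c_k$ are non-random, may depend on $n$, and satisfy $\sum_j|a_j|+\sum_k\rho_k\le M$. The phases $\theta_j$ are uniform on $(0,2\pi)$, and independent of each other and of $X$.
\end{assumption}

\begin{assumption}\label{a3}
The frequency rates $\beta_k$ are uniform on $(0,\pi)$, and independent of each other, of the phases and of $X$.
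\end{assumption}

Under Assumptions \ref{a1} and \ref{a2}, the nuisance process $N=S+X$ is strictly stationary. For a fixed $\sigma>0$ let
\[
\mathcal E=\Big\{\sum_{t=1}^nX(t)^2\le n\sigma^2\Big\}.
\]
If $X$ is a fixed ergodic process with $\EE X(0)^2<\sigma^2$, then $\PP(\mathcal E)\to1$.

A guarantee under Assumption \ref{a3} applies to all frequency rates outside a set of small measure, which may depend on $n$ and on the rest of the model. Some rates must be excluded. Indeed, if $\beta=2\pi a/r$ with integers $a$ and $r$, a uniform random shift of the chirp is stationary, and it equals the chirp with probability at least $1/r$.

Fix $\eps\in(0,1/20]$. Throughout, $C$ denotes a constant depending only on $\eps,\sigma,M,q$. The symbols $O,o,O_P,o_P$ refer to $n\to\infty$ with these four quantities fixed, and are uniform in everything else. Norms of vectors are Euclidean.

\subsection{The Threshold in White Gaussian Noise}

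The following lower bound is of a familiar kind (compare \cite{ADH}). It fixes the benchmark.

\begin{theorem}\label{thm:lower}
Let $p=0$ and $q=1$, let the $X(t)$ be independent $N(0,\sigma^2)$ variables, and let Assumptions \ref{a2} and \ref{a3} hold. If $\rho\le(1-\eps)\sigma\lambda$, the total variation distance between the laws of $(y(t))_{t\le n}$ and $(X(t))_{t\le n}$ tends to zero.
\end{theorem}
\begin{proof} See Appendix \ref{app:one}. \end{proof}

\subsection{Least Squares Estimators}

For $h\in\RR^n$ put
\[
F_h(\gamma)=\frac2n\sum_{t=1}^nh(t)e^{-i\gamma t^2}.
\]
The periodogram-type function of \cite{GKM} is $I_2=n|F_y|^2/4$. A component produces a peak of $I_2$ whose width is of order $n^{-2}$. The usual estimators can miss this peak far above the threshold.

\begin{theorem}\label{thm:lse}
Let $X(t)=\sqrt2\,\sigma\cos(\Theta+\Xi t+t^2)$, with $\Theta,\Xi$ independent and uniform on $(0,2\pi)$. This is a bounded, strictly stationary and ergodic white noise of variance $\sigma^2$. Let $p=0$, $q=1$ and $\rho=o(n^{-1/4})$, and let Assumptions \ref{a2} and \ref{a3} hold. Then, with probability tending to one, no maximiser of $I_2$ on $[0,\pi]$ and no LSE of $\beta$ lies within $n^{-2}$ of $\beta$.
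\end{theorem}
\begin{proof} See Appendix \ref{app:one}. \end{proof}

\subsection{Cleaned Data and a Shift Test}\label{sec:clean}

Let $n\ge1/\eps$ and
\[
L=\log n,\quad b=\sqrt{2L},\quad \eta=L^{-1/5},\quad H=\lfloor\eps n\rfloor,\quad m=n-H,\quad R=\lceil3/\eps\rceil .
\]
Thus $\lambda=2b/\sqrt n$. Let $\TT=\RR/2\pi\mathbb Z$ with normalised measure, and let $|\theta|_\TT$ be the distance from $\theta$ to $2\pi\mathbb Z$. Let $\mathcal G\subset\TT^2$ be the grid of the $R^2n^3$ points $(2\pi j/(Rn),\,2\pi k/(Rn^2))$. For $g\in\mathbb C^m$ and $\omega=(\alpha,\gamma)\in\TT^2$ put
\[
\hat g(\omega)=m^{-1/2}\sum_{t=1}^mg(t)e^{-i(\alpha t+\gamma t^2)}.
\]
Define a convex penalty $\Lambda$ and the \emph{cleaning map} $T$ on $\RR^m$ by
\begin{equation}\label{defT}
\Lambda(g)=\frac\eta2\sum_{\omega\in\mathcal G}\log\Big(1+n^{-2}e^{|\hat g(\omega)|^2}\Big),\qquad
T(x)=\operatorname*{arg\,min}_{g\in\RR^m}\Big\{\frac12\|x-g\|^2+\Lambda(g)\Big\}.
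\end{equation}
We search over the following frequency rates and noise scales:
\[
\mathcal D=\{\gamma\in[0,\pi]:|j\gamma|_\TT\ge\eta/n\text{ for }1\le j\le4n\},\qquad
\mathcal S=\{(1+\eps)^j:j\in\mathbb Z\}\cap[\eta,n].
\]
A uniform rate lies outside $\mathcal D$ with probability at most $2\eta$.

For $h\in\RR^n$ and $1\le v\le H$, let $h^v=(h(v+1),\dots,h(v+m))$. For $g\in\RR^m$ define
\[
W_v(g,\gamma)=|\hat g(2\gamma v,\gamma)|=m^{-1/2}\Big|\sum_{t=1}^mg(t)e^{-i\gamma(t+v)^2}\Big|,\qquad
Z_v(g)=\max_{s\in\mathcal S,\ \gamma\in\mathcal D}W_v\big(T(2g/s),\gamma\big),
\]
where an empty maximum is zero. Draw $U$ uniformly from $\{1,\dots,H\}$, independently of everything else. The p-value of our test is
\[
\mathfrak p=\frac1H\,\#\{1\le v\le H:Z_v(y^U)\ge Z_U(y^U)\}.
\]

\begin{theorem}\label{thm:test}
Let Assumptions \ref{a1} and \ref{a2} hold.

(a) If $q=0$, then $\PP(\mathfrak p\le a)\le a$ for every $a\in(0,1)$ and every $n\ge1/\eps$.

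(b) If $q=1$, Assumption \ref{a3} holds and $\rho\ge(1+9\eps)\sigma\lambda$, then $\PP(\mathfrak p\le C\eta)\ge\PP(\mathcal E)-o(1)$.

(c) If $q=1$ and $\rho\ge(\log n)^8/\sqrt n$, the conclusion of (b) holds uniformly over all non-random $\beta\in\mathcal D$.
\end{theorem}
\begin{proof} See Appendix \ref{app:one}. \end{proof}

Part (c) removes Assumption \ref{a3} from the testing problem at the cost of a logarithmic factor. For large $n$ it covers, for example, every $\beta\in(0,\pi)$ such that $\beta/\pi$ is a quadratic irrational.

\section{Multiple Component Chirp-like Model}\label{sec:multi}

We now estimate $q$ and the pairs $(c_k,\beta_k)$. As in \cite{GKM,MGKM}, the components are fitted and subtracted one at a time. The difference is that $|F_r|$, for the current residual $r$, is maximised only over the rates which pass a screening by the cleaned data. Draw $U$ once. Start with $r=y$ and with $s$ equal to the largest element of $\mathcal S$.

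\begin{description}
\item[Step 1:] Form the compact set
\[
\Gamma=\big\{\gamma\in\mathcal D:W_U\big(T(2r^U/s),\gamma\big)\ge(1+2\eps)b\big\}.
\]
\item[Step 2:] If $\max_\Gamma|F_r|\ge(1+6\eps)s\lambda$, let $\tilde\beta$ be the smallest maximiser and $\tilde c=F_r(\tilde\beta)$. Record $(\tilde c,\tilde\beta)$, subtract $\re(\tilde ce^{i\tilde\beta t^2})$ from $r(t)$, and return to Step 1.
\item[Step 3:] Otherwise replace $s$ by $s/(1+\eps)$ and return to Step 1.
\end{description}

Stop when $s<\eta$, or when $n$ pairs have been recorded. Let $\tilde q$ be the number of recorded pairs. The only tuning constant is $\eps$.

\begin{theorem}\label{thm:main}
Fix $q\ge0$, $M$, $\sigma$, $\eps$ and $\delta>0$. There are $K$ and $n_0$, depending only on these five quantities, with the following property. Let $n\ge n_0$, let Assumptions \ref{a1}--\ref{a3} hold, and suppose that
\[
\rho_k\ge(1+9\eps)\,\sigma\sqrt{\frac{8\log n}{n}}\qquad(k=1,\dots,q).
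\]
Then, with probability at least $\PP(\mathcal E)-\delta$, we have $\tilde q=q$ and, after relabelling,
\[
|\tilde c_k-c_k|\le\frac K{\sqrt n},\qquad|\tilde\beta_k-\beta_k|\le\frac K{\rho_k\,n^{5/2}}\qquad(k=1,\dots,q).
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:multi}. \end{proof}

The amplitudes may be equal, or of different orders of magnitude. The noise may have long memory or a singular spectrum, and it may itself consist of chirps, as in Theorem \ref{thm:lse}. Since $\eps$ can be arbitrarily small, Theorems \ref{thm:lower} and \ref{thm:main} show that, under Assumptions \ref{a2} and \ref{a3}, $\sigma\lambda$ is the sharp minimax threshold over stationary noises of power $\sigma^2$, for both detection and estimation.

\section{Conclusion}\label{sec:concl}

The chirp-like model was proposed because it is easier to fit than the chirp model. It also has a statistical advantage. For uniformly distributed frequency rates and sinusoidal phases, its chirp components can be separated from any stationary noise, down to the threshold for white Gaussian noise of the same power. The components of the chirp model cannot be separated from such noise at all.

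We have proved thresholds and rates, but not limit distributions. Some of our error terms decay only like powers of $1/\log n$, and we report no numerical experiments. One gradient of \eqref{defT} costs $O(n^3\log n)$ operations by the fast Fourier transform, so the procedure is slower than that of \cite{GKM}. We do not know whether the sharp constant holds uniformly over $\mathcal D$.

\appendix
\section{Some Preliminary Results}

\subsection{Exponential sums}

We use the following case of Bourgain's inequality \cite{Bo} (see also \cite{KV}). For all $a\in\mathbb C^n$,
\begin{equation}\label{bourgain}
\int_{\TT^2}\Big|\sum_{t=1}^na_te^{i(\alpha t+\gamma t^2)}\Big|^8d\alpha\,d\gamma\le Cn\|a\|^8 .
\end{equation}
Write $\Phi_a(\beta)=\sum_{t=1}^na_te^{i\beta t^2}$ and $\Phi_a^*(\beta)=\sup_{|\gamma-\beta|\le n^{-2}}|\Phi_a(\gamma)|$. Let $\|\cdot\|_r$ be the norm of $L^r(\TT)$ and $\|\cdot\|_F$ the Frobenius norm. The mean of a non-negative function over $(0,\pi)$ is at most twice its mean over $\TT$.

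\begin{lemma}\label{lem:sums}
(a) $\sum_{\omega\in\mathcal G}|\hat g(\omega)|^8\le C\|g\|^8$ for $g\in\mathbb C^m$.

(b) $\|\Phi_a^*\|_2\le C\|a\|$ and $\|\Phi_a^*\|_8^8\le Cn^2\|a\|^8$.

(c) For an $n\times n$ matrix $B$, both $\sum_{t\ne t'}B_{tt'}e^{i\beta(t^2-t'^2)}$ and $\sum_{t,t'}B_{tt'}e^{i\beta(t^2+t'^2)}$ have $L^2$ norm at most $n^{o(1)}\|B\|_F$. In particular, $\|\Phi_a\|_4\le n^{o(1)}\|a\|$.
\end{lemma}
\begin{proof}
The integrand in \eqref{bourgain} is a trigonometric polynomial of degree less than $4n$ in $\alpha$ and less than $4n^2$ in $\gamma$. Each integration can therefore be replaced by the average over the corresponding grid. Replacing both gives (a). Replacing the one in $\alpha$, and keeping only $\alpha=0$, gives $\|\Phi_a\|_8^8\le Cn^2\|a\|^8$. Also $\|\Phi_a\|_2=\|a\|$. Taylor's series gives $\Phi_a^*\le\sum_{j\ge0}|\Phi_{a^{(j)}}|/j!$ with $a^{(j)}_t=a_t(t/n)^{2j}$, and (b) follows. By the divisor bound, a non-zero integer has at most $n^{o(1)}$ representations as $t^2\pm t'^2$ with $1\le t,t'\le n$. Parseval's identity and the Cauchy--Schwarz inequality give (c).
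\end{proof}

Let $V(\theta)=n^{-1}\sum_{t=1}^ne^{i\theta t^2}$, so that
\begin{equation}\label{Fmu}
F_{\mu_k}(\gamma)=c_kV(\beta_k-\gamma)+\bar c_kV(-\beta_k-\gamma).
\end{equation}

\begin{lemma}\label{lem:V}
(a) For $0<\tau\le1$, the set $\{|V|\ge\tau\}$ is covered by at most $C\tau^{-8}$ arcs of length at most $n^{-2}$.

(b) For large $n$, $1-|V(\theta)|\ge C^{-1}\min(1,n^4|\theta|_\TT^2)$ for all $\theta$.
\end{lemma}
\begin{proof}
(a) Divide $\TT$ into $7n^2$ equal arcs and take $a_t=1/n$. On an arc which meets the set, $\Phi_a^*\ge\tau$ throughout. By Lemma \ref{lem:sums}(b), $\|\Phi_a^*\|_8^8\le Cn^{-2}$, and (a) follows.

(b) For $|\theta|\le n^{-2}$, use $1-|V(\theta)|^2=n^{-2}\sum_{t,t'}\{1-\cos\theta(t^2-t'^2)\}$. Now let $|\theta|_\TT>n^{-2}$ and put
\[
d(\theta)=\min_{|w|=1}\Big(\frac1n\sum_t|e^{i\theta t^2}-w|^2\Big)^{1/2}=\sqrt{2-2|V(\theta)|}.
\]
Then $d(j\theta)\le jd(\theta)$. Let the integer $K_0$ bound the number of arcs in (a) for $\tau=1/2$. We may assume that $d(\theta)\le1/K_0$. Then $|V(j\theta)|\ge1/2$ for $0\le j\le K_0$, and two of these points lie in one arc. Hence $\theta=2\pi a/j+\theta'$ with $1\le j\le K_0$ and $|\theta'|\le n^{-2}$, and necessarily $j\nmid a$. For every multiple $t<n$ of $j$ we have $e^{i\theta(t+1)^2}/e^{i\theta t^2}=e^{2\pi ia/j}+O(1/n)$, which is bounded away from $1$. Thus $d(\theta)\ge C^{-1}$.
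\end{proof}

\subsection{The cleaning map}

Identify $\mathbb C$ with $\RR^2$, and put
\[
f(z)=\tfrac12\log(1+n^{-2}e^{|z|^2}),\qquad\phi(u)=\frac{e^u}{n^2+e^u}.
\]
Then $\Lambda(g)=\eta\sum_\omega f(\hat g(\omega))$, where sums over $\omega$ always run through $\mathcal G$, and
\[
f'(z)=\phi(|z|^2)z,\qquad f''(z)[d,d]=\phi(|z|^2)|d|^2+2\phi'(|z|^2)(\re\bar zd)^2 .
\]
We have $|\phi''|\le\phi'=\phi(1-\phi)$ and $1-\phi(u)\le\min(1,n^2e^{-u})$. Therefore
\begin{equation}\label{deriv}
\|f''(z)\|\le CL\,\phi(|z|^2),\qquad\|f'''(z)\|\le CL^{3/2}\phi(|z|^2).
\end{equation}
Since $0\le(\log\phi)'\le1$, and $\phi(|z|^2)\ge1/2$ for $|z|\ge b$,
\begin{equation}\label{slow}
\phi(|z_1|^2)\le2e^{2b\tau+\tau^2}\phi(|z_2|^2)\quad\text{whenever }|z_1-z_2|\le\tau .
\end{equation}
With $\phi_j=\phi(|z_j|^2)$ we also have
\begin{equation}\label{mono}
(f'(z_2)-f'(z_1))\cdot(z_2-z_1)=\frac{\phi_1+\phi_2}2|z_2-z_1|^2+\frac{\phi_2-\phi_1}2(|z_2|^2-|z_1|^2)\ge\frac{\phi_1}2|z_2-z_1|^2 .
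\end{equation}

The vector $G=T(x)$ solves $G+\nabla\Lambda(G)=x$. By convexity $T$ is $1$-Lipschitz, and $T(0)=0$. With $u_\omega=|\hat G(\omega)|^2$,
\begin{equation}\label{energy}
\eta\sum_\omega u_\omega\phi(u_\omega)=\langle\nabla\Lambda(G),G\rangle=\langle x-G,G\rangle\le\|x\|^2/4 .
\end{equation}
Put $\zeta_\omega=(|\hat G(\omega)|-b)_+$. For every $\tau>0$, \eqref{energy} implies
\begin{equation}\label{tails}
\sum_\omega\zeta_\omega^2\le\frac{\|x\|^2}{2\eta},\qquad
\eta\sum_\omega\phi(u_\omega)\le\frac\tau4\|x\|^2+\eta R^2e^{1/\tau}n .
\end{equation}
For the second bound, split the sum at $u_\omega=1/\tau$. In particular, $\eta\sum_\omega\phi(u_\omega)=o(n)$ when $\|x\|^2\le Cn$.

\begin{lemma}\label{lem:origins}
For every $g\in\RR^m$,
\[
\#\{1\le v\le H:Z_v(g)\ge(1+\eps)b\}\le C\eta\|g\|^2 .
\]
\end{lemma}
\begin{proof}
For an integer $d\ge1$ let
\[
\kappa_d(\theta)=\frac1{R(R-1)d^2}\sum_{j=1}^{Rd}e^{-ij\theta}\sum_{l=0}^{(R-1)d-1}e^{il\theta}.
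\]
Let $\theta'$ run through the multiples of $2\pi/(Rd)$ in $\TT$. Orthogonality gives $\sum_{\theta'}\kappa_d(\theta-\theta')e^{-it\theta'}=e^{-it\theta}$ for $1\le t\le d$. The Cauchy--Schwarz inequality gives $\sum_{\theta'}|\kappa_d(\theta-\theta')|\le\sqrt{R/(R-1)}$. Also $|\kappa_d(\theta)|\le C(1+d|\theta|_\TT)^{-2}$. Thus $\kappa(\alpha,\gamma)=\kappa_n(\alpha)\kappa_{n^2}(\gamma)$ satisfies, for all $\omega'\in\TT^2$ and $G\in\RR^m$,
\[
\hat G(\omega')=\sum_\omega\kappa(\omega'-\omega)\hat G(\omega),\qquad\sum_\omega|\kappa(\omega'-\omega)|\le1+\eps/2 .
\]

Let $G=T(x)$. Call $v$ \emph{bad} if $|\hat G(\omega_v)|\ge(1+\eps)b$ at some $\omega_v=(2\gamma_vv,\gamma_v)$ with $\gamma_v\in\mathcal D$. For bad $v$ we get $\sum_\omega|\kappa(\omega_v-\omega)|\zeta_\omega\ge\eps b/2$, and hence
\begin{equation}\label{bad}
\sum_\omega|\kappa(\omega_v-\omega)|\zeta_\omega^2\ge\eps^2b^2/8 .
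\end{equation}
A box with sides $n^{-1}$ and $n^{-2}$ contains $\omega_v$ for at most $C/\eta$ values of $v$. To see this, let $\gamma$ be the rate of one such point. For all these $v$, the points $2\gamma v$ lie in an arc of length $5/n$, and they are $\eta/n$-separated because $\gamma\in\mathcal D$. Summing over boxes, we find $\sum_v|\kappa(\omega_v-\omega)|\le C/\eta$ for every $\omega$.

By \eqref{bad} and \eqref{tails}, there are at most $C\|x\|^2/(\eta^2L)$ bad values of $v$. Take $x=2g/s$ and sum over $s\in\mathcal S$. The lemma follows, since $\sum_ss^{-2}\le C\eta^{-2}$ and $\eta^4L=1/\eta$.
\end{proof}

\begin{lemma}\label{lem:sin}
If $\|x\|^2\le Cn$ and $G=T(x)$, then $\sup_{\alpha_0}\big|\sum_{t=1}^mG(t)e^{-i\alpha_0t}\big|=o(n)$.
\end{lemma}
\begin{proof}
Let $Q=\lceil n^{1/3}\rceil$, and let $\alpha$ run through the $Rn$ grid frequencies. By \eqref{tails}, one of the rates $\gamma=2\pi k/(Rn^2)$, $1\le k\le Q$, satisfies $\sum_\alpha\zeta_{(\alpha,\gamma)}^2\le Cn/(\eta Q)$. Let $g(t)=e^{i\alpha_0t}$. Summation by parts gives
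\[
|\hat g(\alpha,\gamma)|\le CQn^{-1/2}\min(n,|\alpha-\alpha_0|_\TT^{-1}).
\]
Hence $\sum_\alpha|\hat g(\alpha,\gamma)|\le CQ\sqrt nL$, while $\sum_\alpha|\hat g(\alpha,\gamma)|^2=Rn$. By Parseval's identity,
\[
|\langle G,g\rangle|\le\sum_\alpha(b+\zeta_{(\alpha,\gamma)})|\hat g(\alpha,\gamma)|\le CbQ\sqrt nL+\frac{Cn}{\sqrt{\eta Q}}=o(n).\qedhere
\]
\end{proof}

In the next two lemmas we fix $v\le H$, a scale $s\ge\sigma$, and realisations of $S$ and $X$ for which $\mathcal E$ holds. We put
\[
x=2N^v/s,\qquad G_0=T(x),\qquad\bA=\big(\mathbf I+\nabla^2\Lambda(G_0)\big)^{-1}.
\]
Then $\|x\|^2\le Cn$, and $\bA$ is real symmetric with eigenvalues in $(0,1]$. The next lemma is the source of the sharp constant.

\begin{lemma}\label{lem:trace}
For large $n$, $\tr\bA\ge(1-\eps)m/2$.
\end{lemma}
\begin{proof}
Let $u_\omega=|\hat G_0(\omega)|^2$. Lemma \ref{lem:sin} gives $\langle S^v,G_0\rangle=o(n)$, and $\|X^v\|\le s\sqrt n$. By the identity in \eqref{energy},
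\[
\eta\sum_\omega u_\omega\phi(u_\omega)\le2\sqrt n\|G_0\|-\|G_0\|^2+o(n)\le n+o(n).
\]
For $\omega=(\alpha,\gamma)$ let $\vartheta_\omega=m^{-1}\sum_{t=1}^me^{-2i(\alpha t+\gamma t^2)}$. Sum the formula for $f''$ over the coordinate vectors of $\RR^m$, using $2(\re w)^2=|w|^2+\re w^2$. This gives
\[
\tr\nabla^2\Lambda(G_0)\le\eta\sum_\omega\big\{\phi(u_\omega)+u_\omega\phi'(u_\omega)(1+|\vartheta_\omega|)\big\}.
\]
The map $\omega\mapsto2\omega$ is at most four-to-one on $\mathcal G$. Lemma \ref{lem:sums}(a), applied to a constant unit vector, shows that $|\vartheta_\omega|>\eta$ for at most $C\eta^{-8}$ grid points. Each of them contributes at most $CL$. At the other points use $\phi'\le\phi$. With \eqref{tails}, we obtain $\tr\nabla^2\Lambda(G_0)\le n+o(n)$. Therefore
\[
\frac{\tr\bA}m\ge\frac m{\tr\bA^{-1}}\ge\frac m{m+n+o(n)}\ge\frac{1-\eps}{2-\eps}-o(1).\qedhere
\]
\end{proof}

Let $\psi_\gamma(t)=m^{-1/2}e^{i\gamma(t+v)^2}$, so that $W_v(g,\gamma)=|\langle g,\psi_\gamma\rangle|$. For $J\subset\{1,\dots,q\}$ write $\mu_J=\sum_{k\in J}\mu_k$.

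\begin{lemma}\label{lem:resp}
Suppose that $J\ne\emptyset$ and $\rho_k\le2s\lambda$ for all $k\in J$. Let the $\beta_k$ be independent and uniform on $(0,\pi)$, and put $\nu=2\mu_J^v/s$.

(a) $\|T(x+\nu)-G_0-\bA\nu\|=o_P(b)$.

(b) If $k\in J$ and $\rho_k\ge(1+5\eps)s\lambda$, then $W_v(T(x+\nu),\beta_k)\ge(1+3\eps)b$ with probability $1-o(1)$.

(c) If $\mathcal B=\{\gamma:W_v(\bA\nu,\gamma)\ge\eps b/2\}$, then $\sup_{\gamma\in\mathcal B}|F_N(\gamma)|=O_P(n^{-1/2})$.
\end{lemma}
\begin{proof}
We have
\[
\nu=\sum_{k\in J}(w_k\psi_{\beta_k}+\bar w_k\psi_{-\beta_k}),\qquad w_k=\sqrt m\,c_k/s,\qquad|w_k|\le4b .
\]

(a) Put $\Delta=\bA\nu$, $z_\omega=\hat G_0(\omega)$ and $d_\omega=\hat\Delta(\omega)$. Then $|d_\omega|\le\|\Delta\|\le Cb$. Each $d_\omega$ is the inner product of $\nu$ with a non-random vector of norm at most one. So Lemma \ref{lem:sums}(c) gives $\EE|d_\omega|^4\le n^{-2+o(1)}$. By \eqref{tails} and Markov's inequality, with probability $1-o(1)$,
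\begin{equation}\label{fourth}
\sum_\omega\phi(|z_\omega|^2)|d_\omega|^4\le n^{-3/4}.
\end{equation}
Assume \eqref{fourth}. Let $G=T(x+\nu)$ and $e=G-G_0-\Delta$, and put
\[
r_\omega=f'(z_\omega+d_\omega)-f'(z_\omega)-f''(z_\omega)d_\omega,\qquad\phi_\omega=\phi(|z_\omega+d_\omega|^2).
\]
The equations which define $G$, $G_0$ and $\Delta$ give
\[
e+\nabla\Lambda(G)-\nabla\Lambda(G_0+\Delta)=-\big\{\nabla\Lambda(G_0+\Delta)-\nabla\Lambda(G_0)-\nabla^2\Lambda(G_0)\Delta\big\}.
\]
Take the inner product with $e$ and use \eqref{mono}:
\begin{equation}\label{basic}
\|e\|^2+\frac\eta2\sum_\omega\phi_\omega|\hat e(\omega)|^2\le\eta\sum_\omega|r_\omega||\hat e(\omega)| .
\end{equation}

Let $\mathcal N=\{\omega:|d_\omega|>b/40\}$. By Lemma \ref{lem:sums}(a), $\#\mathcal N\le C$. For $\omega\in\mathcal N$ and large $n$, \eqref{fourth} gives $\phi(|z_\omega|^2)\le n^{-3/4}$. Hence $|z_\omega|<b$ and, by \eqref{deriv}, $|r_\omega|\le Cb$. So $\mathcal N$ contributes at most $C\eta b\|e\|$ to the right side of \eqref{basic}.

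For $\omega\notin\mathcal N$ and large $n$, \eqref{slow} shows that $\phi(|z|^2)$ varies by a factor of at most $n^{1/9}$ on the segment from $z_\omega$ to $z_\omega+d_\omega$. Taylor's theorem and \eqref{deriv} give
\[
|r_\omega|^2/\phi_\omega\le CL^3n^{1/3}\phi(|z_\omega|^2)|d_\omega|^4 .
\]
By \eqref{fourth}, the sum of these terms is $o(1)$. Now use $|r_\omega||\hat e(\omega)|\le\frac12\phi_\omega|\hat e(\omega)|^2+|r_\omega|^2/(2\phi_\omega)$ for $\omega\notin\mathcal N$ in \eqref{basic}. We get $\|e\|^2\le C\eta b\|e\|+o(1)$, which proves (a).

(b) Since $\|\bA\|_F\le\sqrt m$, Lemma \ref{lem:sums}(c) shows that both
\[
\langle\bA\psi_{\beta_k},\psi_{\beta_k}\rangle-\frac{\tr\bA}m\qquad\text{and}\qquad\langle\bA\psi_{-\beta_k},\psi_{\beta_k}\rangle
\]
have mean square at most $n^{-1+o(1)}$. For fixed $g$ we have $\EE|\langle g,\psi_{\beta_k}\rangle|^2\le2\|g\|^2/m$. Apply this to $g=G_0$ and, conditionally on $\beta_l$, to $g=\bA\psi_{\pm\beta_l}$ for $l\ne k$. With (a) and Lemma \ref{lem:trace}, this gives
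\[
W_v(G,\beta_k)=|w_k|\frac{\tr\bA}m+o_P(b)\ge(1-\eps)^{3/2}\frac{\rho_k}{s\lambda}\,b+o_P(b).
\]
Finally, $(1-\eps)^{3/2}(1+5\eps)>1+3\eps$ for $0<\eps\le1/20$.

(c) Let $\tau=\eps/(16q)$. If $\gamma\in\mathcal B$, then $|\langle\psi_{\pm\beta_k},\bA\psi_\gamma\rangle|\ge\tau$ for some $k$ and some sign. Divide $\TT$ into $O(n^2)$ equal arcs of length at most $\tau/(2n^2)$, and fix a point $\gamma'$ in each. We have $\|\psi_\gamma-\psi_{\gamma'}\|\le n^2|\gamma-\gamma'|$. So an arc can meet $\mathcal B$ only if $|\langle\psi_{\pm\beta_k},\bA\psi_{\gamma'}\rangle|\ge\tau/2$ for some $k$ and some sign. By the $L^8$ bound in Lemma \ref{lem:sums}(b), this has probability at most $Cn^{-2}$. By the $L^2$ bound, $\sup|F_N|>K/\sqrt n$ on at most $Cn^2/K^2$ arcs, and these arcs are non-random. Hence $\PP(\sup_{\mathcal B}|F_N|>K/\sqrt n)\le C/K^2$.
\end{proof}

\section{One Component Chirp-like Model}\label{app:one}

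\noindent\emph{Proof of Theorem \ref{thm:lower}.} We use the truncated second moment method \cite{IS}. Take $\sigma=1$, and write $\mu_\beta$ for the signal with rate $\beta$. Then
\[
\langle\mu_\beta,\mu_\gamma\rangle=\frac n2\re\{\rho^2V(\beta-\gamma)+c^2V(\beta+\gamma)\},\qquad\frac{n\rho^2}2\le4(1-\eps)^2L .
\]
Let $\gamma$ be an independent copy of $\beta$. By Lemma \ref{lem:V}(a), each of $|V(\beta\pm\gamma)|$ and $|V(2\beta)|$ exceeds $L^{-2}$ with probability at most $CL^{16}n^{-2}$.

Let $\ell_\beta=\exp(\langle y,\mu_\beta\rangle-\|\mu_\beta\|^2/2)$ and $\ell'_\beta=\ell_\beta\mathbf 1\{\ell_\beta\le n^{2-\eps}\}$. Let $\ell$ and $\ell'$ be their averages over $\beta$, and let $\EE_0$ denote expectation under pure noise. When the signal is $\mu_\beta$, the variable $\log\ell_\beta$ is normal with mean $\|\mu_\beta\|^2/2$ and variance $\|\mu_\beta\|^2$. Since $2(1-\eps)^2<2-\eps$, it follows that $\EE_0\ell'\to1$. Also $\EE_0\ell'_\beta\ell'_\gamma\le\min(e^{\langle\mu_\beta,\mu_\gamma\rangle},n^{2-\eps})$, so
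\[
\EE_0\ell'^2\le e^{8/L}+CL^{16}n^{-\eps}\to1 .
\]
Thus $\ell'\to1$ in $L^2$. As $\ell\ge\ell'$ and $\EE_0\ell=1$, we get $\EE_0|\ell-1|\to0$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{thm:lse}.} A unit time shift acts by $(\Theta,\Xi)\mapsto(\Theta+\Xi+1,\Xi+2)$. This skew shift preserves the uniform measure, and it is ergodic because $1/\pi$ is irrational. Direct integration gives the mean and the covariances.

We next show that $\max|F_X|$ is at least of order $n^{-1/4}$. This behaviour of quadratic Weyl sums is known \cite{Br,Ba}, and we include the short argument. Fix $\tau\in(0,1/10)$ and let $Q=\sqrt n/\tau$. By Dirichlet's theorem there are integers $a$ and $1\le r\le Q$ with $|\Xi/2\pi-a/r|\le1/(rQ)$. The probability that this holds with some $r\le\sqrt n$ is at most $2\tau$. Otherwise $\Xi=2\pi a/r+\xi$ with $|\xi|\le2\pi\tau/n$.

Put $\theta=2\pi/r$ for odd $r$ and $\theta=\pi/r$ for even $r$. The sequence $e^{i(2\pi at/r+\theta t^2)}$ has period $r$, and its sum over a period is a Gauss sum of modulus $\sqrt r$. By summation by parts, $\Sigma_1=\sum_{t\le n}e^{i(\Xi t+\theta t^2)}$ satisfies, for large $n$,
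\[
|\Sigma_1|=r^{-1/2}\Big|\sum_{t\le n}e^{i\xi t}\Big|+O(r)\ge\tfrac13\sqrt\tau\,n^{3/4}.
\]
Now $F_X(1-\theta)=\sqrt2\,\sigma n^{-1}(e^{i\Theta}\Sigma_1+e^{-i\Theta}\Sigma_2)$, where $\Sigma_2$ depends only on $\Xi$. Given $\Xi$, the bracket has modulus at least $\tau|\Sigma_1|$ except with probability at most $\tau$. Hence, with probability at least $1-3\tau$,
\[
\max_{[0,\pi]}|F_y|\ge\tfrac13\sigma\tau^{3/2}n^{-1/4}-2\rho .
\]
On $|\gamma-\beta|\le n^{-2}$, Lemma \ref{lem:sums}(b) gives $\sup|F_y|\le2\rho+O_P(n^{-1/2})=o_P(n^{-1/4})$. As $\tau$ is arbitrary, this proves the claim for $I_2$.

An LSE maximises the squared norm of the projection of $y$ on the span of $e^{\pm i\gamma t^2}$. This quantity lies between $I_2(\gamma)$ and $2I_2(\gamma)/(1-|V(2\gamma)|)$. By Lemma \ref{lem:V}(a), with probability $1-o(1)$ we have $|V(2\gamma)|\le1/2$ on $|\gamma-\beta|\le n^{-2}$. So the same comparison applies. \qed

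\medskip
\noindent\emph{Proof of Theorem \ref{thm:test}.} Since $N$ is strictly stationary and independent of $U$, the law of $N^U$ given $U=v$ does not depend on $v$. Thus
\begin{equation}\label{indep}
N^U\text{ and }U\text{ are independent.}
\end{equation}

(a) Here $y=N$. Given $y^U$, the index $U$ is uniform. Among any $H$ numbers $Z_v$, at most $aH$ satisfy $\#\{v':Z_{v'}\ge Z_v\}\le aH$. This proves (a).

On $\mathcal E$ we have $\|y^U\|^2\le Cn$. By Lemma \ref{lem:origins}, parts (b) and (c) follow if we show that $\PP(\mathcal E,\ Z_U(y^U)<(1+\eps)b)=o(1)$.

(b) Let $s$ be the largest scale with $\rho\ge(1+7\eps)s\lambda$. Since $(1+7\eps)(1+\eps)\le1+9\eps$, we have $\rho<(1+9\eps)s\lambda$. So $s>\sigma$ and $\rho\le2s\lambda$. Condition on $(S,X,U)$ and apply Lemma \ref{lem:resp}(b), recalling that $\PP(\beta\notin\mathcal D)\le2\eta$.

(c) Take $s=1$, and condition on $x=2N^U$ with $\|x\|\le2(\sigma+M)\sqrt n$. By \eqref{indep}, $U$ remains uniform. Write
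\[
2\mu_1^U=wk,\qquad w=\sqrt m\,\rho,\qquad k=2\re(c\psi_\beta/\rho),
\]
where $\psi_\beta$ has origin $v=U$. The points $4\beta j$, $0\le j<m$, are $\eta/n$-separated, so
\[
\Big|\sum_{t=1}^me^{2i\beta(t+U)^2}\Big|^2\le m+C\sum_{j=1}^{m-1}|4\beta j|_\TT^{-1}\le CnL/\eta .
\]
Hence $\|k\|^2=2+o(1)$. The large sieve inequality \cite{Mo} states that $\sum_v|\sum_{t\le m}a_te^{i\alpha_vt}|^2\le(m+2\pi/\tau)\|a\|^2$ for $\tau$-separated points $\alpha_v\in\TT$. With $\alpha_v=2\beta v$ it gives, for each fixed $g\in\mathbb C^m$,
\begin{equation}\label{sieve}
\EE|\langle g,k\rangle|^2\le C\|g\|^2/(\eta n).
\end{equation}

Let $G_0=T(x)$, $G=T(x+wk)$ and $\Delta=2bk$. The function $\Psi(g)=\langle g,x\rangle-\frac12\|g\|^2-\Lambda(g)$ is maximised at $G_0$, and $\Psi(g)+w\langle g,k\rangle$ is maximised at $G$. Comparing $G$ with $G_0+\Delta$, we get
\begin{equation}\label{cert}
w\langle G,k\rangle\ge w\langle G_0+\Delta,k\rangle-\tfrac12\|\Delta\|^2-B,
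\end{equation}
where $B=\Lambda(G_0+\Delta)-\Lambda(G_0)-\langle\nabla\Lambda(G_0),\Delta\rangle$. Put $d_\omega=\hat\Delta(\omega)$ and split the grid at $|d_\omega|=1/b$. By \eqref{deriv} and \eqref{slow},
\[
B\le C\eta L\sum_\omega\phi(|\hat G_0(\omega)|^2)|d_\omega|^2+CLb^6\sum_\omega|d_\omega|^8 .
\]
The first term has mean at most $CL^2/\eta$, by \eqref{sieve} and \eqref{tails}. The second is at most $CL^8$, by Lemma \ref{lem:sums}(a). Thus $B/w=O_P(1)$. Also $\langle G_0,k\rangle=O_P(\eta^{-1/2})$ by \eqref{sieve}. Now \eqref{cert} gives
\[
2W_U(G,\beta)\ge\langle G,k\rangle\ge4b+o_P(b),
\]
which is more than we need. \qed

\section{Multiple Component Chirp-like Model}\label{app:multi}

\noindent\emph{Proof of Theorem \ref{thm:main}.} On $\mathcal E$ we have $\|N^U\|\le(\sigma+M)\sqrt n$. By \eqref{indep} and Lemma \ref{lem:origins}, the probability that $\mathcal E$ holds and
\begin{equation}\label{quiet}
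Z_U(N^U)<(1+\eps)b
\end{equation}
fails is at most $C\eta$. Condition on a value of $(S,X,U)$ for which both $\mathcal E$ and \eqref{quiet} hold. The $\beta_k$ remain independent and uniform.

Call a pair $(s,J)$ \emph{active} if $s\in\mathcal S$, $s\ge\sigma$, $\emptyset\ne J\subset\{1,\dots,q\}$ and
\[
\frac{\eps}{8q}\,s\lambda\le\max_{k\in J}\rho_k\le2s\lambda .
\]
The active pairs are non-random, and there are at most $C$ of them. If $K_1$ and $n$ are large enough, the following statements hold together with conditional probability at least $1-\delta/2$.
\begin{enumerate}
\item[(i)] For every active pair, the conclusions of Lemma \ref{lem:resp} hold with $v=U$, with a non-random error bound $o(b)$ in (a) and the bound $K_1/\sqrt n$ in (c).
\item[(ii)] Every $\beta_k$ lies in $\mathcal D$. For every $\gamma$, at most one of the $2q$ numbers $|V(\pm\beta_k-\gamma)|$ exceeds $\eta$.
\item[(iii)] For all $J$ and $k\in J$, the function $Y(\gamma)=F_{N+\mu_J}(\gamma)-c_kV(\beta_k-\gamma)$ satisfies $|Y|+n^{-2}|Y'|\le K_1/\sqrt n$ on $|\gamma-\beta_k|\le n^{-2}$.
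\end{enumerate}
If the second part of (ii) fails, then some $2\beta_k$, or some $\beta_k\pm\beta_l$ with $k\ne l$, is a difference of two points of $\{|V|\ge\eta\}$. By Lemma \ref{lem:V}(a), this has probability at most $C\eta^{-16}n^{-2}$. For (iii), write $Y(\gamma)=F_h(\gamma)+\bar c_kV(-\beta_k-\gamma)$, where $h=N+\mu_{J\setminus\{k\}}$ is independent of $\beta_k$ and $\|h\|^2\le Cn$. Then apply the $L^2$ bound of Lemma \ref{lem:sums}(b) to both terms and to their derivatives.

Assume (i)--(iii). We prove by induction that, whenever Step 1 is entered,
\[
r=N+\mu_J+\xi,\qquad\|\xi\|=O(1),
\]
where the recorded pairs match the components outside $J$ with the asserted accuracy, and
\begin{equation}\label{inv}
\text{either }J=\emptyset,\quad\text{or}\quad s\ge\sigma\ \text{ and }\ \max_{k\in J}\rho_k\le2s\lambda .
\end{equation}
The implied constants may now depend on $K_1$, and they may grow at each of at most $q$ subtractions. The claim holds at the start, with $J=\{1,\dots,q\}$ and $\xi=0$. Note that $\|2\xi^U/s\|=O(1/\eta)=o(b)$. Since $T$ is $1$-Lipschitz, $\xi$ changes the statistic in Step 1 by $o(b)$ only.

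\medskip\emph{The set $\Gamma$.} If $(s,J)$ is not active, \eqref{inv} gives $\|2\mu_J^U/s\|\le\eps b/2$. By \eqref{quiet} and the Lipschitz property, the statistic is then at most $(1+\frac32\eps+o(1))b$ on $\mathcal D$, and $\Gamma$ is empty. If $(s,J)$ is active, \eqref{quiet}, (i) and (ii) give
\begin{equation}\label{Gamma}
\Gamma\subset\mathcal B,\qquad\text{and}\qquad\beta_k\in\Gamma\ \text{ if }k\in J\text{ and }\rho_k\ge(1+5\eps)s\lambda .
\end{equation}

\medskip\emph{A pair is recorded.} Then $(s,J)$ is active. By \eqref{Gamma} and (i), $|F_N(\tilde\beta)|+|F_\xi(\tilde\beta)|=O(n^{-1/2})=o(s\lambda)$. By \eqref{Fmu} and (ii), for some $k\in J$ and some sign,
\[
(1+6\eps)s\lambda\le|F_r(\tilde\beta)|\le\rho_k|V(\pm\beta_k-\tilde\beta)|+o(s\lambda).
\]
So $\rho_k\ge(1+5\eps)s\lambda$, and $\beta_k\in\Gamma$. Maximality and (iii) give
\begin{equation}\label{max}
|F_r(\tilde\beta)|\ge|F_r(\beta_k)|=\rho_k+O(n^{-1/2}).
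\end{equation}
Hence $|V(\pm\beta_k-\tilde\beta)|=1-o(1)$, and Lemma \ref{lem:V}(b) yields $|\pm\beta_k-\tilde\beta|_\TT=o(n^{-2})$. The sign is $+$, because both rates lie in $\mathcal D\subset[\eta/n,\pi-\eta/(2n)]$.

Put $d=\beta_k-\tilde\beta$. On $|\gamma-\beta_k|\le n^{-2}$ we have $F_r(\gamma)=c_kV(\beta_k-\gamma)+Y_1(\gamma)$, where $Y_1=Y+F_\xi$ satisfies $|Y_1|+n^{-2}|Y_1'|=O(n^{-1/2})$. Square the inequality in \eqref{max}, and use $|V(d)-1|\le n^2|d|$ and $n^{-1/2}=o(\rho_k)$. This gives
\[
\rho_k^2(1-|V(d)|^2)\le2\rho_k\big|V(d)\overline{Y_1(\tilde\beta)}-\overline{Y_1(\beta_k)}\big|+|Y_1(\tilde\beta)|^2-|Y_1(\beta_k)|^2=O(\rho_kn^{3/2}|d|).
\]
By Lemma \ref{lem:V}(b), the left side is at least $C^{-1}\rho_k^2n^4d^2$. Thus $\rho_k|d|=O(n^{-5/2})$, and
\[
|\tilde c-c_k|\le\rho_kn^2|d|+|Y_1(\tilde\beta)|=O(n^{-1/2}).
\]
The subtracted vector differs from $\mu_k$ by at most $\sqrt n(|\tilde c-c_k|+\rho_kn^2|d|)=O(1)$ in norm. So the claim holds again, with $J\setminus\{k\}$ in place of $J$.

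\medskip\emph{No pair is recorded.} Then $\rho_k<(1+7\eps)s\lambda$ for all $k\in J$. Indeed, otherwise $(s,J)$ would be active, and \eqref{Gamma} and (iii) would give $\beta_k\in\Gamma$ and $|F_r(\beta_k)|\ge(1+6\eps)s\lambda$. If $J\ne\emptyset$, the next scale $s'=s/(1+\eps)$ therefore satisfies
\[
(1+9\eps)\sigma\lambda\le\max_{k\in J}\rho_k<(1+9\eps)s'\lambda .
\]
So $s'>\sigma$, and \eqref{inv} is preserved. This completes the induction.

For large $n$ we have $\eta<\sigma$, so the procedure cannot stop while $J\ne\emptyset$. Once $J=\emptyset$, the set $\Gamma$ is empty at all the remaining scales. Hence exactly $q$ pairs are recorded, with the asserted accuracy. \qed

\end{document}
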